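\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PL}{\mathrm{PL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Bounds for the Expected Error Gap\\ of Boolean Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how far the least error of a Boolean formula on a sample falls below the least error on the underlying distribution. For $n$ data points and $K$ propositional types, Jaakkola et al.\ bounded the expectation of this gap by $\frac12\sqrt{K/n}$. We determine its exact maximum for every $n$ and $K$. The maximum is attained by the uniform distribution and lies between $\sqrt{K/(2\pi(n+K))}$ and $\sqrt{K/(2\pi n)}$. We then find the exact range of the expected gap when the ideal theoretical error is prescribed. For each individual distribution, we give an elementary expression that determines the expected gap up to absolute constants. Finally, we show that the uniform distribution also maximizes the mean square and the exponential moments of the gap.
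\end{abstract}

\section{Introduction}

This article concerns overfitting in classification by Boolean formulas. The data consists of $n$ points drawn independently from a distribution $\mu$. Each point has Boolean attributes $p_1,\dots,p_k$ and a target attribute $q$, and the former divide the points into $K=2^k$ types. The least error that a formula over $p_1,\dots,p_k$ achieves on the data is easy to compute, but on average it underestimates the least error achievable on $\mu$. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander call the difference the \emph{expected error gap}. Their Theorem~2 in \cite{short} states that
\begin{equation}\label{eq:old}
\gap_n(\mu)\ \le\ \frac1{\sqrt n}\sum_{t}\sqrt{\mu(q|t)(1-\mu(q|t))\mu(t)}\ \le\ \frac12\sqrt{\frac Kn},
\end{equation}
where $t$ ranges over the types.

We replace (\ref{eq:old}) by bounds that are optimal at every sample size. Theorem~\ref{thm:worst} gives the \emph{exact} maximum of the expected gap in terms of $n$ and $K$. The same value also bounds a larger quantity, the expected difference between the true and empirical errors of the learned formula. Theorem~\ref{thm:range} gives the exact range of the expected gap in terms of $n$, $K$ and the ideal theoretical error. Theorem~\ref{thm:individual} sharpens the first inequality of (\ref{eq:old}) term by term. It also determines the expected gap of \emph{every} distribution up to absolute constants, even when the gap is exponentially small. Theorem~\ref{thm:moments} identifies the worst case for the mean square and for exponential moments.

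Among related work, the least empirical error is known in pattern recognition as the resubstitution error of the discrete histogram rule \cite{DGL}. Its exponential convergence for a fixed distribution without tied types goes back to Glick \cite{Glick}, and finite sums for its moments are given in \cite{BD}. The closest work on the worst case is by Nedelko \cite{Nedelko}, who maximizes the bias of the empirical error subject to a constraint on its expectation. He arrives at the same shapes of distribution as we do: uniform noise on all types, or on all types but one. His argument uses a numerically checked approximation by a concave function and leaves an error of $1/K$ plus one percent. We constrain the ideal theoretical error instead, and we prove exact extremality.

Jiao, Han and Weissman \cite{JHW} study the closely related estimation of $L_1$ distances. They find the worst-case mean square error of the plug-in estimator up to constants, and they construct better estimators for large alphabets. Two-sided estimates for the mean absolute deviation of one binomial variable appear in \cite{BK}. The factor $\sqrt{2/\pi}$ that we gain over (\ref{eq:old}) is the one suggested by the central limit theorem, and it is familiar from asymptotic results on learning distributions \cite{KOPS}. Kontorovich and Pinelis \cite{KP} obtain sharp results for a different quantity, the excess true error of the learned classifier.

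Several of our tools are classical. Proposition~\ref{prop:integral} is a spectral formula of the kind studied by Karlin and McGregor \cite{KM}. Lemma~\ref{lem:transfer} combines the $45^\circ$ rotation of a planar walk with the Fourier formula for noise stability \cite{OD}. An analogous comparison for first return times appears in \cite{HTY}. Test functions like those in Theorem~\ref{thm:moments} are used in refinements of Hoeffding's inequalities \cite{Bentkus}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:expected} treats expectations and Section~\ref{sec:moments} other moments. Full proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We follow the terminology of \cite{short}. Let $\tau=\{p_1,\dots,p_k\}$ with $k\ge1$, let $q\notin\tau$, and let $\PL[\tau]$ be the set of propositional formulas over $\tau$. A \textbf{$\tau$-type} is a conjunction with exactly one literal for each symbol of $\tau$. We write $T_\tau$ for the set of $\tau$-types and put $K:=|T_\tau|$. The proofs work for any finite number $K\ge2$ of types.

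Let $\mu$ be a probability distribution on the $(\tau\cup\{q\})$-types. We write $\mu(t):=\mu(t\wedge q)+\mu(t\wedge\neg q)$ and $\mu(q|t):=\mu(t\wedge q)/\mu(t)$, the latter being $0$ if $\mu(t)=0$. For $t\in T_\tau$, let $a_t$ be the larger and $b_t$ the smaller of $\mu(t\wedge q)$ and $\mu(t\wedge\neg q)$, and put $\delta_t:=a_t-b_t$. A type $t$ is \textbf{balanced} if $\delta_t=0$. The \textbf{balanced version} $\mu^\circ$ of $\mu$ gives probability $\mu(t)/2$ to both $t\wedge q$ and $t\wedge\neg q$. The \textbf{uniform distribution} $\nu$ gives both of them probability $1/(2K)$.

Throughout, $M$ is a \textbf{model} (a data set) of $n\ge1$ points sampled independently from $\mu$, and $|\varphi|_M$ is the number of its points that satisfy $\varphi$. For $\psi\in\PL[\tau]$, the \textbf{true error} $\err_\mu(\psi)$ is the probability that $\psi$ and $q$ disagree, and the \textbf{empirical error} is the fraction of points of $M$ where they disagree. Minimizing over $\psi$ gives the \textbf{ideal theoretical error} and the \textbf{ideal empirical error}
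\[
\err(\mu)=\sum_{t\in T_\tau}b_t,\qquad
\err(M)=\frac1n\sum_{t\in T_\tau}\min\{|t\wedge q|_M,|t\wedge\neg q|_M\}.
\]
The \textbf{expected error gap} is $\gap_n(\mu):=\err(\mu)-\E\,\err(M)$.

Let $\psi_M$ be the formula that predicts the majority value of $q$ in $M$ on each type. Ties, including those on unrealized types, are decided by fair coins. The empirical error of $\psi_M$ is $\err(M)$, and its \textbf{expected optimism} is $\opt_n(\mu):=\E(\err_\mu(\psi_M)-\err(M))$.

Finally, let $a\ge b\ge0$ and $a+b\le1$. An \textbf{$(a,b)$-walk} is a sequence $S_j=\xi_1+\dots+\xi_j$ whose steps are independent and equal $1$, $-1$ and $0$ with probabilities $a$, $b$ and $1-a-b$. Writing $x^-:=\max\{-x,0\}$, we define
\[
g_n(a,b):=\tfrac1n\,\E S_n^- .
\]
With the pair $(a,b)$ we associate the numbers
\[
\alpha:=(\sqrt a-\sqrt b)^2,\quad \beta:=(\sqrt a+\sqrt b)^2,\quad w:=\beta-\alpha=4\sqrt{ab},\quad \rho:=1-\alpha .
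\]
We use the conventions $\sgn 0=0$ and $0^0=1$.

\section{Expected errors}\label{sec:expected}

We begin by expressing the gap through random walks. For each type $t$, fix a value of $q$ that occurs together with $t$ with probability $a_t$. Among the first $j$ points of $M$, count $+1$ for each point of type $t$ with this value and $-1$ for each point of type $t$ with the other value. The total $S_j^t$ is an $(a_t,b_t)$-walk. Since $\min\{x,y\}=\frac12(x+y-|x-y|)$, we have
\begin{equation}\label{eq:walk}
\err(M)=\frac12-\frac1{2n}\sum_t|S_n^t|,\qquad \err(\mu)=\frac12-\frac12\sum_t\delta_t .
\end{equation}
Now $|x|=x+2x^-$ and $\E S_n^t=n\delta_t$, so
\begin{equation}\label{eq:sum}
\gap_n(\mu)=\sum_{t\in T_\tau}g_n(a_t,b_t).
\end{equation}
Clearly $g_n(a,0)=0$. The other terms are given by a single integral.

\begin{proposition}\label{prop:integral}
If $b>0$, then
\[
g_n(a,b)=\frac1{2\pi}\int_\alpha^\beta(1-x)^{n-1}\,\frac{\sqrt{(\beta-x)(x-\alpha)}}{x}\,dx .
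\]
\end{proposition}

In particular, the expected error gap of the uniform distribution is
\[
G(n,K):=\gap_n(\nu)=\frac1\pi\int_0^1\Bigl(1-\frac{2u}K\Bigr)^{n-1}\sqrt{\frac{1-u}u}\,du .
\]
Our first theorem says that no distribution does worse.

\begin{theorem}\label{thm:worst}
For every $n\ge1$ and every $\mu$,
\[
\gap_n(\mu)\ \le\ \opt_n(\mu)\ \le\ \gap_n(\mu^\circ)\ \le\ G(n,K).
\]
Equality holds throughout for $\mu=\nu$. If $n\ge2$, then $\nu$ is the only distribution whose expected error gap is $G(n,K)$. Furthermore,
\[
\sqrt{\frac K{2\pi(n+K)}}\ \le\ G(n,K)\ \le\ \sqrt{\frac K{2\pi n}} .
\]
\end{theorem}

The proof has two main steps. We first write the contribution of a type to the optimism as a function that increases when the type becomes more balanced. We then equalize the probabilities of two balanced types at a time, and show that this makes $\sum_t|S_n^t|$ stochastically larger.

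The theorem determines, to within about $K$ points, the sample size needed to guarantee an expected gap of at most $\varepsilon$. That size lies between $K/(2\pi\varepsilon^2)-K$ and $\lceil K/(2\pi\varepsilon^2)\rceil$. Take the example of \cite{short}, with three attributes and $\varepsilon=0.045$. The bound (\ref{eq:old}) asks for $988$ points. By Theorem~\ref{thm:worst}, $629$ points suffice and $620$ do not.

Under $\nu$ the target is pure noise, whereas in practice the ideal theoretical error is usually well below $\frac12$. We next solve the extremal problem for each value of this error.

\begin{theorem}\label{thm:range}
Let $n\ge1$ and $0\le r\le\frac12$, and for $0\le s\le r$ put
\[
F(s):=g_n(1-2r+s,\,s)+(K-1)\,g_n\Bigl(\frac{r-s}{K-1},\frac{r-s}{K-1}\Bigr).
\]
The values of $\gap_n(\mu)$ over all $\mu$ with $\err(\mu)=r$ form exactly the interval $[F(r),\max F]$, and $\max F\le\sqrt{Kr/(\pi n)}$. If moreover $K\ge3$ and
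\begin{equation}\label{eq:condition}
n^2(1-2r)^2\ \ge\ 2\pi+\frac{16\pi nr}{K-1},
\end{equation}
then
\[
\max F=F(0)=(K-1)\,g_n\Bigl(\frac r{K-1},\frac r{K-1}\Bigr)\le\sqrt{\frac{(K-1)r}{\pi n}} .
\]
\end{theorem}

Thus $r-\max F$ is the best possible lower bound on the expected ideal empirical error in terms of $n$, $K$ and $r$. Under (\ref{eq:condition}) it is attained when $q$ is constant on one type and the other types are balanced and equally likely. For $K=8$ and $n=1000$, condition (\ref{eq:condition}) holds for all $r\le0.47$. At $r=0.25$ the largest expected gap is below $0.024$, while the middle expression of (\ref{eq:old}) can exceed $0.038$.

We now turn to individual distributions. For $b>0$, define
\[
\Phi_n(a,b):=\frac{\theta\,\rho^{n-1}w^2}{\sqrt L\,(w+\alpha L)},\qquad\text{where}\quad L:=4+\frac{(n-1)w}\rho
\]
and
\[
\theta:=\begin{cases}1-\dfrac\alpha\beta\Bigl(\dfrac{\beta-1}\rho\Bigr)^{n-1}&\text{if $n$ is even and $\beta>1$,}\\[4pt] 1&\text{otherwise.}\end{cases}
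\]
Put $\Phi_n(a,0):=0$. The factor $\theta$ accounts for a parity effect. It concerns at most one type, since $\beta>1$ implies $a+b>\frac12$.

\begin{theorem}\label{thm:individual}
The following hold for every $n\ge1$ and every $\mu$.
\begin{enumerate}
\item[(a)] Let $\rho_t:=1-(\sqrt{a_t}-\sqrt{b_t})^2$. Let $c_t:=\sqrt{2/\pi}$ if $\mu(t)\le\frac12$, and $c_t:=1$ otherwise. Then
\[
\gap_n(\mu)\le\frac1{\sqrt n}\sum_{t\in T_\tau}c_t\,\rho_t^{\,n-1/2}\sqrt{\mu(q|t)(1-\mu(q|t))\mu(t)} .
\]
\item[(b)] We have
\[
\frac1{12}\sum_{t\in T_\tau}\Phi_n(a_t,b_t)\ \le\ \gap_n(\mu)\ \le\ 4\sum_{t\in T_\tau}\Phi_n(a_t,b_t).
\]
\end{enumerate}
\end{theorem}

Part (a) multiplies each term of (\ref{eq:old}) by a factor that is at most one. This factor decays exponentially in $n$ unless the type is balanced. Part (b) leaves only an absolute constant undetermined. For instance, let $K=8$ and $n=1000$, and let $\mu(t)=\frac18$ and $\mu(q|t)=0.7$ for all $t$. Then (\ref{eq:old}) gives about $0.041$, while part (b) places the expected gap between $2\cdot10^{-8}$ and $2\cdot10^{-6}$.

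Theorem~3 of \cite{short} bounds the expected ideal empirical error from above using only the probabilities $\mu(t)$. Our estimates sharpen that result as well.

\begin{proposition}\label{prop:upper}
For every $n\ge1$ and every $\mu$,
\[
\E\,\err(M)\ \le\ \frac12-\gap_n(\mu^\circ)\ \le\ \frac12-\sum_{t\in T_\tau}\frac{\mu(t)}{\sqrt{2\pi(1+n\mu(t))}} .
\]
\end{proposition}

The first inequality is an equality for $\mu=\mu^\circ$. As $n\to\infty$, the last sum is asymptotic to $(2\pi n)^{-1/2}\sum_t\sqrt{\mu(t)}$. The corresponding term in \cite{short} has $8$ in place of $2\pi$.

\section{Higher moments of errors}\label{sec:moments}

In applications there is only one data set, so it is useful to control the random gap $D_\mu:=\err(\mu)-\err(M)$ beyond its expectation. The worst case turns out to be the same.

\begin{theorem}\label{thm:moments}
Let $f:\mathbb R\to\mathbb R$ be either
\begin{enumerate}
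\item[(a)] a differentiable function whose derivative is nonnegative, nondecreasing and convex, or
\item[(b)] the function $f(x)=x^2$.
\end{enumerate}
Then $\E f(D_\mu)\le\E f(D_{\mu^\circ})\le\E f(D_\nu)$ for every $n\ge1$ and every $\mu$. In addition,
\[
\max_\mu\,\E D_\mu^2=\E D_\nu^2\le\frac1{4n}+\frac{K-1}{2\pi n}.
\]
\end{theorem}

Case (a) covers $e^{\lambda x}$ for $\lambda>0$, and $\max\{x-c,0\}^d$ for $d\ge2$ and any real $c$. Hence every tail bound obtained for $\nu$ by applying Markov's inequality to such a function holds for all distributions. Case (b) needs a separate argument, because $D_\mu$ can be negative.

\section{Conclusion}

We have found the largest expected error gap for every sample size and every number of types, both with and without a constraint on the ideal theoretical error. We have also estimated the expected gap of each distribution up to absolute constants, which we did not try to optimize. We do not know whether Theorem~\ref{thm:moments} extends to all nondecreasing convex functions. Another open direction is to find the exact worst case when the errors are minimized only over formulas of bounded length.

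\begin{thebibliography}{99}
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32:1650--1673, 2004.
\bibitem{BK} D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statist. Probab. Lett.} 83:1254--1259, 2013.
\bibitem{BD} U. Braga-Neto and E. R. Dougherty. Exact performance of error estimators for discrete classifiers. \emph{Pattern Recognition} 38:1799--1814, 2005.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{Glick} N. Glick. Sample-based multinomial classification. \emph{Biometrics} 29:241--256, 1973.
\bibitem{HTY} S.-R. Hsiau, T.-Y. Tsai and Y.-C. Yao. Stochastic dominance of first return times for nearest-neighbor random walks on $\mathbb Z^d$. arXiv:2609.36728, 2026.
\bibitem{short} R. Jaakkola, T. Janhunen, A. Kuusisto, M. F. Rankooh and M. Vilander. Short Boolean formulas as explanations in practice. In \emph{JELIA}, 2023. Theorem numbers refer to arXiv:2307.06971.
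\bibitem{JHW} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 2018. arXiv:1705.00807.
\bibitem{KOPS} S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh. On learning distributions from their samples. In \emph{COLT}, 2015.
\bibitem{KM} S. Karlin and J. McGregor. Random walks. \emph{Illinois J. Math.} 3:66--81, 1959.
\bibitem{KP} A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. \emph{Ann. Statist.} 47, 2019. arXiv:1606.08920.
\bibitem{Nedelko} V. Nedelko. Exact and empirical estimation of misclassification probability. arXiv:1408.3332, 2014.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\newpage
\section{Appendix}

\subsection{Results required throughout}

We write $m:=n-1$. The Cauchy--Schwarz inequality gives $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)$, so the beta function satisfies
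\begin{equation}\label{eq:beta}
B(\tfrac12,x+\tfrac12)\le\sqrt{\pi/x}\le B(\tfrac12,x)\qquad(x>0).
\end{equation}
We use Bernoulli's inequality in the form $1-cu\ge(1-u)^c$ for $c,u\in[0,1]$.

Suppose that $S_n$ is a sum of $n$ independent steps, possibly vector-valued, with a common law $p_s$ on a finite set. If $p_s$ depends affinely on a parameter $s$, then the product rule gives, for every function $h$,
\begin{equation}\label{eq:diff}
\frac d{ds}\E h(S_n)=n\sum_x\frac{dp_s(x)}{ds}\,\E h(S_m+x).
\end{equation}

For an $(a,b)$-walk we put $\delta:=a-b$ and $P_j(i):=\Pr(S_j=i)$. Let $Q_j(i)$ be the coefficient of $X^i$ in $(1-a-b+\sqrt{ab}\,(X+X^{-1}))^j$. Substituting a point of the unit circle for $X$, we see that
\begin{equation}\label{eq:Q}
Q_j(i)=\frac1\pi\int_0^\pi(1-x(\omega))^j\cos(i\omega)\,d\omega,\qquad x(\omega):=a+b-2\sqrt{ab}\cos\omega .
\end{equation}
Note that $|1-x(\omega)|\le 1-a-b+2\sqrt{ab}=\rho$.

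\begin{lemma}\label{lem:walk}
Every $(a,b)$-walk has the following properties.
\begin{enumerate}
\item[(i)] If $b>0$, then $P_j(i)=(a/b)^{i/2}Q_j(i)$. In all cases, $P_j(0)=Q_j(0)$ and $aP_j(-1)=bP_j(1)=\sqrt{ab}\,Q_j(1)$.
\item[(ii)] Both $\E\sgn S_j$ and $\E|S_j|$ are nonnegative and nondecreasing in $j$.
\item[(iii)] If $a+b$ is fixed, then $\E|S_n|$ is nondecreasing in $\delta$, and $g_n(a,b)$ is strictly decreasing in $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace $X$ by $X\sqrt{b/a}$ in $\sum_iP_j(i)X^i=(1-a-b+aX+b/X)^j$. This gives the first identity. The others follow from it, by continuity when $b=0$.

For (ii), we use (i) to compute
\begin{align*}
\E\sgn S_{j+1}-\E\sgn S_j&=a(P_j(-1)+P_j(0))-b(P_j(0)+P_j(1))=\delta P_j(0),\\
\E|S_{j+1}|-\E|S_j|&=\delta\,\E\sgn S_j+(a+b)P_j(0).
\end{align*}

For (iii), note that $\frac12(|x+1|-|x-1|)=\sgn x$ for integers $x$. By (\ref{eq:diff}), the derivative of $\E|S_n|$ in $\delta$ is $n\,\E\sgn S_m\ge0$. The derivative of $g_n=(\E|S_n|-n\delta)/(2n)$ is therefore $\frac12(\E\sgn S_m-1)$, which is negative whenever $b>0$.
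\end{proof}

\subsection{Proof of Proposition \ref{prop:integral}}

\begin{proof}
Suppose first that $a>b$, and put $z:=\sqrt{b/a}<1$. The steps are exchangeable, so
\[
g_n(a,b)=-\E(\xi_n\mathbf 1_{S_n<0})=b\Pr(S_m\le0)-a\Pr(S_m\le-2).
\]
By Lemma~\ref{lem:walk}(i), this equals $b\sum_{i\ge0}z^i(Q_m(i)-Q_m(i+2))$. We have
\[
\sum_{i\ge0}z^i\bigl(\cos i\omega-\cos(i+2)\omega\bigr)=2\sin\omega\sum_{i\ge0}z^i\sin(i+1)\omega=\frac{2\sin^2\omega}{1-2z\cos\omega+z^2},
\]
with uniform convergence. Since $x(\omega)=a(1-2z\cos\omega+z^2)$, formula (\ref{eq:Q}) yields
\[
g_n(a,b)=\frac{2ab}\pi\int_0^\pi(1-x(\omega))^m\,\frac{\sin^2\omega}{x(\omega)}\,d\omega .
\]
As $x(\omega)\ge a\sin^2\omega$, this extends to $a=b$ by dominated convergence. Finally, substitute $x=x(\omega)$ and use $x'(\omega)=2\sqrt{ab}\sin\omega=\sqrt{(\beta-x)(x-\alpha)}$.
\end{proof}

\subsection{Results required for the proofs of Theorems \ref{thm:worst} and \ref{thm:range}}

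We first estimate the contribution of a balanced type.

\begin{lemma}\label{lem:balanced}
For $0\le y\le\frac12$,
\[
\frac y{\sqrt{\pi(ny+1/2)}}\le g_n(y,y)\le\sqrt{\frac y{2n}} .
\]
If $y\le\frac14$, then also $g_n(y,y)\le\sqrt{y/(\pi n)}$.
\end{lemma}

\begin{proof}
We may assume $y>0$. The first upper bound follows from $g_n(y,y)=\E|S_n|/(2n)$ and $\E S_n^2=2ny$.

Let $y\le\frac14$. Then $4y-x\le4y(1-x)$ for $x\ge0$, so Proposition~\ref{prop:integral} and (\ref{eq:beta}) give
\[
g_n(y,y)=\frac1{2\pi}\int_0^{4y}(1-x)^m\sqrt{\frac{4y-x}x}\,dx\le\frac{\sqrt y}\pi B(\tfrac12,n+\tfrac12)\le\sqrt{\frac y{\pi n}} .
\]
Substituting $x=4yu$ and using Bernoulli's inequality, we also get
\[
g_n(y,y)\ge\frac{2y}\pi B(\tfrac12,4ym+\tfrac32)\ge\frac y{\sqrt{\pi(my+3/8)}},
\]
which implies the lower bound.

Now let $y>\frac14$. By exchangeability as in the previous proof, $g_n(y,y)=y\Pr(S_m\in\{-1,0\})$. Let $N\sim\mathrm{Binom}(m,2y)$ be the number of nonzero steps of $S_m$, and put $j:=\lceil N/2\rceil$. Then
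\[
\Pr(S_m\in\{-1,0\}\mid N)=4^{-j}\binom{2j}j=\frac1\pi B(\tfrac12,j+\tfrac12)\ge\frac1{\sqrt{\pi(j+1/2)}} .
\]
Since $-1\le1-4y<0$, we have $\Pr(N\text{ is odd})=\frac12(1-(1-4y)^m)\le2y$. Hence $\E j\le ny$, and Jensen's inequality gives the lower bound.
\end{proof}

The next lemma compares different collections of balanced types. We write $e_i$ for the unit vectors and $\|\cdot\|$ for the $\ell_1$-norm.

\begin{lemma}\label{lem:transfer}
Let $y_1,\dots,y_d\ge0$ have sum at most $\frac12$ and average $\bar y$. Let $S_n\in\mathbb Z^d$ be a sum of $n$ independent steps, where a step takes each of the values $e_i$ and $-e_i$ with probability $y_i$ and is $0$ otherwise. Replacing every $y_i$ by $\bar y$ does not decrease $\Pr(\|S_n\|>x)$ for any $x$. Consequently,
\[
\sum_{i=1}^d g_n(y_i,y_i)\le d\,g_n(\bar y,\bar y).
\]
This inequality is strict if $n\ge2$ and the $y_i$ are not all equal.
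\end{lemma}

\begin{proof}
Suppose the $y_i$ are not all equal, say $y_1>\bar y>y_2$. Move $y_1$ and $y_2$ towards $\bar y$ by the same amount until one of them reaches it. Finitely many such moves make all the $y_i$ equal, so it suffices to analyze one move. The move preserves $y_1+y_2$ and strictly decreases $\sigma:=(y_1-y_2)/(y_1+y_2)$, which stays in $[0,1]$.

Condition on the set of times at which the step is $\pm e_1$ or $\pm e_2$, and on all the other steps. The law of this information is unaffected by the move. Let $N$ be the number of these times. At the $j$th of them, let $U_j$ be the sum and $V_j$ the difference of the first two coordinates of the step. The pairs $(U_j,V_j)\in\{-1,1\}^2$ are independent, with $\E U_j=\E V_j=0$ and $\E U_jV_j=\sigma$. The first two coordinates of $S_n$ satisfy
\[
|S_n^1|+|S_n^2|=\max\Bigl\{\Bigl|\sum_jU_j\Bigr|,\Bigl|\sum_jV_j\Bigr|\Bigr\}.
\]
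Let $h:\{-1,1\}^N\to\{0,1\}$ be the indicator of $|\sum_ju_j|\le x$, and expand it as $h(u)=\sum_{I\subseteq\{1,\dots,N\}}\hat h(I)\prod_{j\in I}u_j$. Then, conditionally,
\[
\Pr(|S_n^1|+|S_n^2|\le x)=\E\,h(U)h(V)=\sum_I\hat h(I)^2\sigma^{|I|}.
\]
This is nondecreasing in $\sigma$, which proves the first claim. The second follows from $\E\|S_n\|=2n\sum_ig_n(y_i,y_i)$.

For strictness, let $n\ge2$. The event $N=n$ has positive probability. On this event and for $x=n-1$, the function $h$ is not constant, so the last sum is strictly increasing in $\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}

\begin{proof}
The first inequality holds because $\err_\mu(\psi_M)\ge\err(\mu)$.

Averaged over the coins, the type $t$ contributes $\frac12(\mu(t)-\delta_t\sgn S_n^t)$ to $\err_\mu(\psi_M)$. Together with (\ref{eq:walk}), this gives
\[
\opt_n(\mu)=\frac1{2n}\sum_t\E\bigl((S_n^t-n\delta_t)\sgn S_n^t\bigr).
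\]
Consider one type and drop the index $t$. The steps are exchangeable, and $\xi_n-\delta$ has mean zero and is independent of $S_m$. Hence, by Lemma~\ref{lem:walk}(i),
\begin{align*}
\tfrac1n\E\bigl((S_n-n\delta)\sgn S_n\bigr)&=\E\bigl((\xi_n-\delta)(\sgn S_n-\sgn S_m)\bigr)\\
&=a(1-\delta)\bigl(P_m(-1)+P_m(0)\bigr)\\
&\qquad+b(1+\delta)\bigl(P_m(0)+P_m(1)\bigr)\\
&=(a+b-\delta^2)\,Q_m(0)+2\sqrt{ab}\,Q_m(1).
\end{align*}
For fixed $a+b$, each $Q_m(i)$ is a polynomial in $\sqrt{ab}$ with nonnegative coefficients. So every factor in the last line is nonnegative and is largest when $a=b$. It follows that $\opt_n(\mu)\le\opt_n(\mu^\circ)$. Under $\mu^\circ$ every formula has true error $\frac12$, so $\opt_n(\mu^\circ)=\gap_n(\mu^\circ)$.

Lemma~\ref{lem:transfer} with $y_t=\mu(t)/2$ gives $\gap_n(\mu^\circ)\le\gap_n(\nu)$. Suppose that $n\ge2$ and $\gap_n(\mu)=\gap_n(\nu)$. Then $\mu=\mu^\circ$ by Lemma~\ref{lem:walk}(iii), and $\mu^\circ=\nu$ by the strictness in Lemma~\ref{lem:transfer}. The two estimates for $G(n,K)$ follow from Lemma~\ref{lem:balanced} with $y=1/(2K)\le\frac14$.
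\end{proof}

\subsection{Proof of Theorem \ref{thm:range}}

\begin{proof}
By (\ref{eq:sum}), each $F(s)$ is the expected gap of a distribution with ideal theoretical error $r$. Since $F$ is continuous, every value in $[F(r),\max F]$ is attained.

Conversely, let $\err(\mu)=r$. Then $\sum_tS_j^t$ is a $(1-r,r)$-walk, and $\sum_t(S_n^t)^-\ge(\sum_tS_n^t)^-$. Thus $\gap_n(\mu)\ge g_n(1-r,r)=F(r)$.

For the upper endpoint, we show that $g_n(a,b)$ is nonincreasing and convex in $a$. This is clear for $g_1(a,b)=b$. For $n\ge2$, formula (\ref{eq:diff}) gives
\begin{align*}
\partial_ag_n&=\E\bigl((S_m+1)^--S_m^-\bigr)\le0,\\
\partial_a^2g_n&=m\,\E\bigl((S_{m-1}+2)^--2(S_{m-1}+1)^-+S_{m-1}^-\bigr)\ge0 .
\end{align*}
Keep the numbers $b_t$ fixed. Then $\sum_tg_n(b_t+\delta_t,b_t)$ is a convex function on the simplex given by $\delta_t\ge0$ and $\sum_t\delta_t=1-2r$. It is maximized at a vertex, where one type $t_0$ has $\delta_{t_0}=1-2r$ and the others are balanced. Applying Lemma~\ref{lem:transfer} to those $K-1$ types gives $\gap_n(\mu)\le F(b_{t_0})$.

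Monotonicity in $a$ and Lemmas~\ref{lem:transfer} and~\ref{lem:balanced} also give
\[
\gap_n(\mu)\le\sum_tg_n(b_t,b_t)\le K\,g_n\Bigl(\frac rK,\frac rK\Bigr)\le\sqrt{\frac{Kr}{\pi n}},
\]
since $r/K\le\frac14$. This bounds $\max F$.

Now assume $K\ge3$ and (\ref{eq:condition}), so that $\delta:=1-2r>0$. By (\ref{eq:diff}),
\[
(\partial_a+\partial_b)g_n=\E\bigl((S_m+1)^-+(S_m-1)^--2S_m^-\bigr)=P_m(0).
\]
Hence $F'(s)$ equals $P_m(0)$ for the $(\delta+s,s)$-walk minus $P_m(0)$ for the $(y,y)$-walk, where $y:=(r-s)/(K-1)\le\frac14$.

For the first walk we have $\rho<1$, so (\ref{eq:Q}) gives
\[
\sum_{j\ge0}P_j(0)=\frac1\pi\int_0^\pi\frac{d\omega}{x(\omega)}=\frac1\delta .
\]
Formula (\ref{eq:Q}) also shows that $P_m(0)\le P_j(0)$ for every even $j\le m$. There are at least $n/2$ such $j$, so $P_m(0)\le2/(n\delta)$.

For the second walk, substitute $u=\sin^2(\omega/2)$ in (\ref{eq:Q}). Bernoulli's inequality and (\ref{eq:beta}) give
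\[
P_m(0)=\frac1\pi\int_0^1\frac{(1-4yu)^m}{\sqrt{u(1-u)}}\,du\ge\frac1\pi B(\tfrac12,4ym+\tfrac12)\ge\frac1{\sqrt{\pi(4ym+1/2)}} .
\]
By (\ref{eq:condition}), this is at least $2/(n\delta)$. Thus $F'\le0$ and $\max F=F(0)$. The final estimate follows from Lemma~\ref{lem:balanced}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:individual}}

\begin{proof}
By (\ref{eq:sum}), it suffices to treat one pair $(a,b)$ with $b>0$. Put $\kappa:=w/\rho$ and $\gamma:=\alpha/w$. Since $\rho\ge w/2$, we have $0<\kappa\le2$. Also, $\kappa>1$ holds exactly when $\beta>1$. Substituting $x=\alpha+wu$ in Proposition~\ref{prop:integral} gives
\begin{equation}\label{eq:J}
g_n(a,b)=\frac{w\rho^m}{2\pi}J,\qquad J:=\int_0^1(1-\kappa u)^m\frac{\sqrt{u(1-u)}}{u+\gamma}\,du .
\end{equation}
The integrand may change sign, so we pair $u\in(0,\frac12)$ with $1-u$. Put $A:=1-\kappa u$ and $C:=1-\kappa(1-u)$. Then $A\ge C$ and $A+C=2-\kappa\ge0$, so $|C|\le A\le1$.

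\medskip\noindent\textbf{Part (a).}
The pairing shows that $\int_0^1(1-\kappa u)^mv(u)\,du\ge0$ whenever $v$ is integrable, nonnegative and nonincreasing. We apply this to
\[
v(u):=\Bigl(\frac1{1+\gamma}-\frac u{u+\gamma}\Bigr)\sqrt{\frac{1-u}u} .
\]
Here $1/(1+\gamma)=w/\beta$. Using (\ref{eq:J}) for both $(a,b)$ and $(\kappa/4,\kappa/4)$, we obtain
\[
g_n(a,b)\le\frac{w^2\rho^m}{2\pi\beta}\int_0^1(1-\kappa u)^m\sqrt{\frac{1-u}u}\,du=\frac w\beta\,\rho^n\,g_n\Bigl(\frac\kappa4,\frac\kappa4\Bigr).
\]
By Lemma~\ref{lem:balanced}, the last factor is at most $c\sqrt{\kappa/(8n)}$ with $c=1$. If $a+b\le\frac12$, then $\kappa\le1$ and we may take $c=\sqrt{2/\pi}$. Since $\beta^2=(a+b+w/2)^2\ge2w(a+b)$,
\[
g_n(a,b)\le\frac{c\,\rho^{n-1/2}}{\sqrt n}\sqrt{\frac{w^3}{8\beta^2}}\le\frac{c\,\rho^{n-1/2}}{\sqrt n}\sqrt{\frac{ab}{a+b}} .
\]
This proves (a), because $a_tb_t/(a_t+b_t)=\mu(q|t)(1-\mu(q|t))\mu(t)$.

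\medskip\noindent\textbf{Part (b).}
Put $\lambda:=(u+\gamma)/(1-u+\gamma)\le1$ and $H:=A^m+\lambda C^m$. Then
\[
J=\int_0^{1/2}H\,\frac{\sqrt{u(1-u)}}{u+\gamma}\,du .
\]
We claim that
\begin{equation}\label{eq:H}
\theta\,(1-2u)A^m\ \le\ H\ \le\ 3\theta A^{\max\{m-1,0\}} .
\end{equation}
If $m$ is even or $\kappa\le1$, then $\theta=1$ and $A^m\le H\le2A^m$, so the claim holds.

Suppose that $m$ is odd and $\kappa>1$. Put $\varepsilon:=2-\kappa\in[0,1)$, $\chi:=(1-\varepsilon)^m$ and $\lambda_0:=\gamma/(1+\gamma)$. Then $\theta=1-\lambda_0\chi$ and $\lambda\ge\lambda_0$. Also $1-\lambda=(1-2u)/(1-u+\gamma)\ge(1-2u)(1-\lambda_0)$. Writing $1-\lambda\chi=(1-\chi)+\chi(1-\lambda)$, we conclude that
\[
(1-2u)\theta\le1-\lambda\chi\le\theta .
\]
Since $C=\varepsilon-A\ge-(1-\varepsilon)A$, we have $H\ge(1-\lambda\chi)A^m$. This gives the left inequality of (\ref{eq:H}). Next, $|C|\le A$ and the mean value theorem give
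\[
A^m+C^m=A^m-(-C)^m\le\min\{2,m\varepsilon\}A^{m-1}\le3(1-\chi)A^{m-1},
\]
where the last step uses $\chi\le1/(1+m\varepsilon)$. Hence
\[
H=(1-\lambda)A^m+\lambda(A^m+C^m)\le3(1-\lambda\chi)A^{m-1},
\]
which completes the proof of (\ref{eq:H}).

Observe now that $L=4+\kappa m$ and $\Phi_n(a,b)=\theta w\rho^m/\Lambda$, where $\Lambda:=\sqrt L\,(1+\gamma L)$.

For the lower bound, Bernoulli's inequality gives $A\ge(1-2u)^{\kappa/2}$ and $\sqrt{1-u}\ge(1-2u)^{1/4}$. Put $d:=\kappa m/2+9/4$ and substitute $x=2u$. By (\ref{eq:H}) and Jensen's inequality for the beta distribution with parameters $\frac32$ and $d$,
\[
J\ge\frac\theta{\sqrt2}\int_0^1\frac{\sqrt x\,(1-x)^{d-1}}{x+2\gamma}\,dx\ge\frac\theta{\sqrt2}\cdot\frac{B(\frac32,d)}{2\gamma+3/(2d+3)} .
\]
By (\ref{eq:beta}), $B(\frac32,d)=B(\frac12,d)/(2d+1)\ge\sqrt{\pi/d}\,/(2d+1)$. Moreover, $2d=L+\frac12\le\frac98L$ and $2(2d+1)=2L+3\le3L$. Therefore
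\[
J\ge\frac{\theta\sqrt\pi}{\sqrt{2d}\,\bigl(2\gamma(2d+1)+3\bigr)}\ge\frac{\sqrt{8\pi}}9\cdot\frac\theta\Lambda .
\]
By (\ref{eq:J}), $g_n\ge\frac{\sqrt2}{9\sqrt\pi}\Phi_n\ge\frac1{12}\Phi_n$.

For the upper bound, put $\ell:=\kappa\max\{m-1,0\}$, so that $L\le\ell+6$. Since $A\le e^{-\kappa u}$, (\ref{eq:H}) gives $J\le3\theta I$, where
\[
I:=\int_0^{1/2}u^{-1/2}e^{-\ell u}\,\frac u{u+\gamma}\,du .
\]
The function $u/(u+\gamma)$ is concave. If $\ell\ge2$, then $L\le4\ell$, and Jensen's inequality for the weight $u^{-1/2}e^{-\ell u}$ on $(0,\infty)$ gives
\[
I\le\frac{\sqrt{\pi/\ell}}{1+2\gamma\ell}\le\frac{4\sqrt\pi}\Lambda .
\]
If $\ell<2$, then $L\le8$, and Jensen's inequality for the weight $u^{-1/2}$ on $(0,\frac12)$ gives
\[
I\le\frac{\sqrt2}{1+6\gamma}\le\frac{16}{3\Lambda}\le\frac{4\sqrt\pi}\Lambda .
\]
In both cases (\ref{eq:J}) yields $g_n\le\frac6{\sqrt\pi}\Phi_n\le4\Phi_n$.
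\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
By (\ref{eq:walk}) and Lemma~\ref{lem:walk}(iii), replacing $\mu$ by $\mu^\circ$ does not decrease $\E\,\err(M)$. Under $\mu^\circ$ this expectation is $\frac12-\gap_n(\mu^\circ)$. The second inequality follows from (\ref{eq:sum}) and Lemma~\ref{lem:balanced} with $y=\mu(t)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

\begin{proof}
In this proof $S_j$ denotes the vector $(S_j^t)_{t\in T_\tau}$. By (\ref{eq:walk}), $D_{\mu^\circ}=\|S_n\|/(2n)\ge0$. In both cases $f$ is nondecreasing on $[0,\infty)$, so Lemma~\ref{lem:transfer} gives $\E f(D_{\mu^\circ})\le\E f(D_\nu)$. We next compare $\mu$ with $\mu^\circ$.

\medskip\noindent\textbf{Case (a).}
Put $\Delta:=\sum_t\delta_t$, and sample from $\mu_s:=(1-s)\mu^\circ+s\mu$, where $0\le s\le1$. A step then equals $\pm e_t$ with probability $\frac12(\mu(t)\pm s\delta_t)$. We have $f(D_{\mu_s})=h(\|S_n\|)$, where $h(x):=f((x-ns\Delta)/(2n))$ also depends on $s$. By (\ref{eq:diff}) and the chain rule,
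\begin{equation}\label{eq:interp}
\frac1n\frac d{ds}\E f(D_{\mu_s})=\sum_t\frac{\delta_t}2\,\E\bigl(h(\|S_m+e_t\|)-h(\|S_m-e_t\|)\bigr)-\Delta\,\E h'(\|S_n\|).
\end{equation}
Let $R:=\|S_m\|$. Each of $\|S_m\pm e_t\|$ and $\|S_n\|$ equals $R-1$ or $R+1$. Since $h$ is nondecreasing and $h'$ is convex, the sum over $t$ in (\ref{eq:interp}) is at most
\begin{equation}\label{eq:trapezoid}
\frac\Delta2\,\E\bigl(h(R+1)-h(R-1)\bigr)\le\frac\Delta2\,\E\bigl(h'(R+1)+h'(R-1)\bigr).
\end{equation}

We claim that $\Pr(\|S_n\|=R+1\mid R)\ge\frac12$. Indeed,
\[
\E(\|S_n\|-R\mid S_m)=\sum_t\bigl(s\delta_t\sgn S_m^t+\mu(t)\mathbf 1_{S_m^t=0}\bigr).
\]
Reversing all steps of type $t$ is a bijection from the paths with $S_m^t>0$ to those with $S_m^t<0$. It preserves $R$ and does not increase the probability of a path. Hence $\E(\sgn S_m^t\mid R)\ge0$, and the claim follows.

Since $h'$ is nondecreasing, the claim shows that (\ref{eq:trapezoid}) is at most $\Delta\,\E h'(\|S_n\|)$. So (\ref{eq:interp}) is nonpositive, and $\E f(D_\mu)\le\E f(D_{\mu^\circ})$.

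\medskip\noindent\textbf{Case (b).}
Put $Y_t:=|S_n^t|-n\delta_t$, so that $2nD_\mu=\sum_tY_t$ and $\E Y_t\ge0$. We have
\[
\E Y_t^2\le\E(S_n^t-n\delta_t)^2\le n\mu(t),
\]
with equality under $\mu^\circ$. It therefore suffices to show, for $t\ne t'$, that $\E Y_tY_{t'}$ is nonincreasing in $\delta_t$ when $\mu(t)$ and the other types are fixed. By symmetry the same then holds for $\delta_{t'}$. We may assume that $\mu(t),\mu(t')>0$.

Put $Z:=|S_m^{t'}|-n\delta_{t'}$. Formula (\ref{eq:diff}) gives
\[
\frac1n\frac\partial{\partial\delta_t}\E Y_tY_{t'}=\E(Z\sgn S_m^t)-\E Y_{t'} .
\]
Let $N$ be the number of points of type $t$ among the first $m$ points. Given $N$, the variables $S_m^t$ and $S_m^{t'}$ are independent. They are walks with $N$ and $m-N$ steps, whose step laws do not depend on $N$. By Lemma~\ref{lem:walk}(ii), $\E(\sgn S_m^t\mid N)$ is nondecreasing in $N$ and $\E(Z\mid N)$ is nonincreasing in $N$. Such a pair of functions has nonpositive covariance, so
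\[
\E(Z\sgn S_m^t)\le\E Z\cdot\E\sgn S_m^t\le\max\{\E Z,0\}\le\E Y_{t'} .
\]
The last two steps use $0\le\E\sgn S_m^t\le1$ and $\E|S_m^{t'}|\le\E|S_n^{t'}|$. Thus the derivative is nonpositive, as required.

Finally, let $\mu=\nu$. Conditioning in the same way on $|t|_M$ shows that $\E(|S_n^t||S_n^{t'}|)\le\E|S_n^t|\cdot\E|S_n^{t'}|$ for $t\ne t'$. We have $\sum_t\E(S_n^t)^2=n$ and $\E|S_n^t|=2nG(n,K)/K$. By Theorem~\ref{thm:worst},
\[
\E D_\nu^2\le\frac1{4n}+\frac{K-1}K\,G(n,K)^2\le\frac1{4n}+\frac{K-1}{2\pi n}. \qedhere
\]
\end{proof}

\end{document}
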